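# Optimal investments under ambiguity aversion: the initial capitals at which an optimal strategy exists

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a single prior, a finite dual value function guarantees an optimal strategy at every initial capital. Schied (2007) extended this to variational preferences by requiring finiteness for every equivalent prior. We determine what remains if it is required for only one. Let the utility function satisfy the Inada conditions and be unbounded above. On separable probability spaces, the sets of initial capitals that admit an optimal strategy are then exactly the analytic sets invariant under the scalings that change the utility function by a constant. All of them occur in one Black–Scholes market with a non-traded factor, with the same value functions and the same unique dual solutions. No Borel condition on the underlying risk measure is necessary and sufficient for existence in this market. If every prior must have a finite primal value function, non-Borel sets occur if and only if the asymptotic elasticity equals one.

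**Key words:** Model uncertainty, convex risk measures, optimal investments, duality theory, analytic sets

## 1 Introduction

An investor who does not trust any single probabilistic model may consider many models and attach a penalty to each. The resulting variational preferences were axiomatized by Maccheroni *et al.* [13]. They rank payoffs by

$$X\longmapsto \inf_Q\big(E_Q[U(X)]+\gamma(Q)\big). \tag{1}$$

Schied [16] developed the duality theory for maximizing (1) in a semimartingale market. He built on Kramkov and Schachermayer [11, 12] and on the coherent case treated by Quenez [15] and by Schied and Wu [17].

That theory has two parts. Conjugacy of the value functions and existence of dual solutions need only one well-behaved prior. Existence of optimal strategies is proved when *every* prior equivalent to the reference measure has a finite dual value function. The first part was developed further by Gushchin [6] and Källblad [8]. The second was extended to quasiconcave preferences [8], noncompact sets of priors [1], transaction costs [4], and nondominated models [2]. For utility functions on the half-line, each of these existence theorems keeps a finiteness or uniform integrability condition that is imposed prior by prior.

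Such a condition is not necessary, and it already fails for entropic penalties with power utility (Example 3.2). In view of [12], one may hope to replace it by a condition on the robust dual problem itself. Failing that, one may hope for some other manageable necessary and sufficient condition.

Our aim is to show that neither exists in general. We characterize the possible sets of initial capitals at which (1) attains its maximum, assuming that one equivalent prior has a finite dual value function. For $U(x)=\sqrt x$ and separable probability spaces, these are all the analytic subsets of $(0,\infty)$. They can be realized while the value functions and the dual solutions remain those of a fixed entropic problem, in which optimal strategies always exist.

The mechanism is a feature pointed out in [16]: even the maximal dual solution may lack full support. Off that support, an optimal payoff must still meet constraints that the dual solution does not record. We arrange that meeting them amounts to finding an infinite branch of a tree.

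Classical examples of nonexistence go back to [11, Section 5]. They need asymptotic elasticity one and a dual value function that is somewhere infinite. The closest analogue of our result that we know is in Banach space theory, where Kaufman [9] showed that the set of norm-attaining functionals can be analytic and non-Borel; see also [5]. Coding analytic sets by trees is standard [10], and our lotteries are Menger's variant [14] of the St. Petersburg game. Analytic sets also appear in nondominated models as a measurability hypothesis [3]. Here the model is dominated, and they appear in the conclusion.

Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Statement of main results

We use the setting of [16]. The utility function $U:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave and continuously differentiable, with $U'(0+)=\infty$ and $U'(\infty-)=0$. Put $U(0):=U(0+)$ and $V(y):=\sup_{x>0}(U(x)-xy)$.

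The market is a semimartingale $S$ on $(\Omega,\mathcal F_T,(\mathcal F_t),\mathbb P)$ admitting an equivalent local martingale measure in the sense of [11]. Let $\mathcal C(x)$ be the set of $g\ge0$ dominated by the terminal value of a nonnegative wealth process with initial capital at most $x$. Then $\mathcal C(x)=x\,\mathcal C(1)$ is closed in probability [11, Proposition 3.1]. Let
$$\mathcal D(y):=\{h\ge0\mid \mathbb E[gh]\le y\text{ for all }g\in\mathcal C(1)\}.$$

Let $\rho$ be a convex risk measure on $L^\infty$ with $\rho(0)=0$ and minimal penalty function
$$\gamma(Q)=\sup_{Y\in L^\infty}\big(E_Q[-Y]-\rho(Y)\big),\qquad Q\ll\mathbb P.$$
The *priors* are the elements of $\mathcal Q:=\{\gamma<\infty\}$. Those equivalent to $\mathbb P$ form the set $\mathcal Q_e$. With the convention $E_Q[Y]:=\sup_nE_Q[Y\wedge n]$ of [16], define
$$\Phi(Y):=\inf_{Q\in\mathcal Q}\big(E_Q[Y]+\gamma(Q)\big),\qquad u(x):=\sup_{g\in\mathcal C(x)}\Phi(U(g)),\qquad u_Q(x):=\sup_{g\in\mathcal C(x)}E_Q[U(g)].$$
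Writing $Z=dQ/d\mathbb P$, the dual value functions are
$$v_Q(y):=\inf_{h\in\mathcal D(y)}E_Q[V(h/Z)],\qquad v(y):=\inf_{Q\in\mathcal Q}\big(v_Q(y)+\gamma(Q)\big).$$
A *dual solution* at level $y$ is a pair $(Q,h/Z)$ attaining $v(y)$. Its second component is regarded as defined $Q$-a.s.

**Assumption 2.1** *The risk measure $\rho$ is continuous from below. It is sensitive, meaning that $\rho(Y)>0$ for all nonzero $Y\le0$. For some $Q\in\mathcal Q_e$, we have $v_Q(y)<\infty$ for all $y>0$.*

Under this assumption, the level sets of $\gamma$ are weakly compact in $L^1$ [16, Lemma 4.1]. The functions $u$ and $v$ are finite and conjugate, and at every level there is a *maximal* dual solution, whose measure dominates those of all other solutions [16, Theorem 2.4].

**Definition 2.2** The *existence set* $\mathcal E(\rho)$ consists of all $x>0$ such that $\Phi(U(g))=u(x)$ for some $g\in\mathcal C(x)$. Equivalently, there is an optimal strategy with initial capital $x$.

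By [16, Theorem 2.6], we have $\mathcal E(\rho)=(0,\infty)$ if in addition

$$v_Q(y)<\infty\quad\text{for all }y>0\text{ and all }Q\in\mathcal Q_e. \tag{2}$$

Condition (2) follows from Assumption 2.1 if there is only one prior, and it is automatic if $U$ is bounded above. We therefore consider utility functions that are unbounded above.

Recall that a set is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Equivalently, it is a projection of a Borel subset of a product of Polish spaces. Every Borel set is analytic, and the converse is false [10, Section 14]. We also need the group
$$G_U:=\{\lambda>0\mid x\mapsto U(\lambda x)-U(x)\text{ is constant}\}.$$

All our constructions use the following market, in which $(W,W')$ is a two-dimensional Brownian motion:

$$T=1,\qquad S_t=e^{W_t-t/2},\qquad(\mathcal F_t)\text{ the augmented filtration of }(W,W'). \tag{3}$$

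The reference measure only fixes the null sets, so it is harmless that $S$ has no drift under $\mathbb P$.

**Theorem 2.3** *Let $U$ be unbounded above. For $A\subset(0,\infty)$, the following are equivalent.*

*(a) $A=\mathcal E(\rho)$ for some market with separable $L^0$ and some $\rho$ satisfying Assumption 2.1.*

*(b) $A$ is analytic, and $\lambda A=A$ for all $\lambda\in G_U$.*

*(c) $A=\mathcal E(\rho)$ in the market (3) for some $\rho$ satisfying Assumption 2.1.*

The next theorem says that the value functions and the dual solutions need carry no information about $A$. The benchmark is an entropic penalty, as in Hansen and Sargent [7].

**Theorem 2.4** *Let $U$ be unbounded above. In the market (3) there is a probability measure $P_0\ll\mathbb P$ such that $\rho_0(Y):=\log E_{P_0}[e^{-Y}]$ has the following properties.*

*(a) The problem for $\rho_0$ has an optimal strategy at every initial capital and a unique dual solution at every level. Its value function is finite, strictly concave and continuously differentiable, and it satisfies the Inada conditions.*

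*(b) For every $A$ as in Theorem 2.3(b) and every $\varepsilon>0$, there is a $\rho$ satisfying Assumption 2.1 with $\mathcal E(\rho)=A$ and*
$$0\le\rho(Y)-\rho_0(Y)\le\varepsilon\|Y\|_\infty,\qquad Y\in L^\infty,$$
*for which $u$, $v$ and the dual solutions at all levels are the same as for $\rho_0$.*

We can also exclude criteria that use the entire risk measure. Let $\mathcal R$ be the set of risk measures in the market (3) that satisfy Assumption 2.1. Give it the topology of uniform convergence on bounded subsets of $L^\infty$.

**Corollary 2.5** *Let $U$ be unbounded above and let $x>0$. Neither $\{\rho\mid x\in\mathcal E(\rho)\}$ nor $\{\rho\mid\mathcal E(\rho)=(0,\infty)\}$ is a Borel subset of $\mathcal R$.*

This leaves room for better sufficient conditions, and for characterizations within special classes of penalties.

Even when optimal strategies always exist, there may be no Borel formula for them.

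**Corollary 2.6** *Let $U$ be unbounded above with $G_U=\{1\}$. There is a $\rho\in\mathcal R$ with $\mathcal E(\rho)=(0,\infty)$ such that no Borel map from $(0,\infty)$ to $L^0$ assigns an optimal terminal wealth to each initial capital.*

The constructions behind these results use some priors with $u_Q\equiv\infty$. This cannot be avoided when
$$AE(U):=\limsup_{x\uparrow\infty}\frac{xU'(x)}{U(x)}<1,$$
because finiteness of all $u_Q$ then implies (2) [12, Note 2]. In the remaining case, $AE(U)=1$, non-Borel existence sets occur without such priors.

**Theorem 2.7** *Let $U$ be unbounded above with $AE(U)=1$. Let $J\subset(0,\infty)$ be a compact interval and let $A\subset J$ be analytic. There is a $\rho\in\mathcal R$ such that*
$$\mathcal E(\rho)\cap J=A\qquad\text{and}\qquad\sup_{Q\in\mathcal Q}u_Q(x)<\infty\quad\text{for all }x>0.$$

Finally, a non-Borel existence set requires both an incomplete market and a maximal dual solution without full support.

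**Proposition 2.8** *Let Assumption 2.1 hold and let $L^0$ be separable. If the market is complete, or if the measure of the maximal dual solution is equivalent to $\mathbb P$ at every level, then $\mathcal E(\rho)$ is a Borel set.*

## 3 Examples and counterexamples

**Example 3.1 (The three types of utility functions)** The group $G_U$ is closed, so it is trivial, infinite cyclic, or all of $(0,\infty)$.

For $U(x)=x^p$ with $0<p<1$ it is trivial. Optimal strategies may therefore exist precisely at the rational initial capitals, or precisely on a non-Borel set. General penalty functions are essential here. If $\gamma$ takes only the values $0$ and $\infty$, scaling shows that $\mathcal E(\rho)$ is empty or $(0,\infty)$.

For $U(x)=\log x+\frac12\sin\log x$, the existence sets are the analytic sets invariant under multiplication by $e^{2\pi}$.

For $U=\log$, only $\emptyset$ and $(0,\infty)$ occur. By Corollary 2.5, no Borel condition on $\rho$ decides between them.

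**Example 3.2 (Priors with infinite value are common)** In the Black–Scholes market with the filtration of $W$, let $U(x)=\sqrt x$ and let $\gamma$ be the relative entropy $H(\cdot|\mathbb P)$. The Cauchy–Schwarz inequality and its equality case give $u_Q(x)=(x\,\mathbb E[Z^2])^{1/2}$. Every strictly positive density in $L\log L\setminus L^2$ thus violates (2). Nevertheless, holding cash is optimal at every initial capital.

**Example 3.3 (Constraints off the dual support)** Consider one period and three states $\omega_-,\omega_0,\omega_+$, with price increments $-1,0,1$ and $\mathbb P$-probabilities $\frac14,\frac14,\frac12$. Let $\gamma$ vanish on the segment from $\delta_{\omega_0}$ to $\mathbb P$ and be infinite elsewhere.

Every prior other than $\delta_{\omega_0}$ gives the stock a positive drift, so that $u_Q>U$ and $v_Q>V$. Hence $u=U$, and the only dual solution at level $y=U'(x)$ is $(\delta_{\omega_0},y)$. Shorting $x/2$ shares superhedges the associated claim $x1_{\{\omega_0\}}$ from capital $x$. But its expected utility under $\mathbb P$ is less than $U(x)$.

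Optimality therefore imposes constraints off the support of the maximal dual solution, even under (2). In particular, the last assertion of [16, Corollary 2.7], that every such superhedge is optimal, needs an additional hypothesis. We do not use that corollary.

## 4 Proofs

We begin with the restrictions on existence sets.

**Lemma 4.1** *Under Assumption 2.1, the set $\mathcal O:=\{(x,g)\mid g\in\mathcal C(x),\ \Phi(U(g))=u(x)\}$ is Borel in $(0,\infty)\times L^0$.*

**Proof:** Since $u$ is continuous and $\mathcal C(1)$ is closed, it suffices to show that $g\mapsto\Phi(U(g))$ is Borel. The level sets of $\gamma$ are uniformly integrable, so
$$\phi_{m,n}(g):=\Phi\big((U(g)\vee(-m))\wedge n\big)$$
is continuous in probability.

If $Y$ is bounded below, then $\Phi(Y)=\sup_n\Phi(Y\wedge n)$. Indeed, for $c$ larger than this supremum, the sets $\{Q\mid E_Q[Y\wedge n]+\gamma(Q)\le c\}$ are nonempty, weakly compact and decreasing. A common point shows that $\Phi(Y)\le c$.

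By Fatou's lemma, $\sigma(g):=\sup\{E_Q[U^-(g)]\mid\gamma(Q)\le1\}$ is lower semicontinuous. If $\sigma(g)=\infty$, a countable mixture gives a prior with $E_Q[U^-(g)]=\infty$, so $\Phi(U(g))=-\infty$. If $\sigma(g)<\infty$, then $E_Q[U^-(g)]<\infty$ for every prior $Q$, as one sees by mixing $Q$ with a prior of penalty less than $1/2$. In that case $\Phi(U(g))=\inf_m\sup_n\phi_{m,n}(g)$. □

**Proof of Theorem 2.3, (a)⇒(b):** The set $\mathcal E(\rho)$ is the projection of $\mathcal O$, so it is analytic. If $U(\lambda\,\cdot)=U+c$, then $g\mapsto\lambda g$ maps $\mathcal C(x)$ onto $\mathcal C(\lambda x)$ and adds $c$ to the objective. This gives the invariance. □

**Proof of Proposition 2.8:** We may assume that $U$ is unbounded above. Then so is $u\ge U$, and any supergradient $y$ of $u$ at $x$ is positive. Let $(Q,h/Z)$ be a maximal dual solution at level $y$. In a complete market with martingale measure $P^*$, we may take $h=y\,dP^*/d\mathbb P$, the largest element of $\mathcal D(y)$.

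If $g\in\mathcal C(x)$ is optimal, then
$$u(x)\le E_Q[U(g)]+\gamma(Q)\le v(y)+\mathbb E[hg1_{\{Z>0\}}]\le v(y)+xy=u(x).$$
Thus $U'(g)=h/Z$ on $\{Z>0\}$ and $hg=0$ on $\{Z=0\}$. Under either hypothesis, this determines $g$. The projection is therefore injective on $\mathcal O$. By the Lusin–Souslin theorem [10, Theorem 15.1], an injective continuous image of a Borel set is Borel. □

From now on we work in the market (3), and $U$ is unbounded above.

Let $\mathrm{Seq}$ be the set of finite sequences in $\mathbb N=\{1,2,\dots\}$, including the empty sequence $\emptyset$. We write $|s|$ for the length of $s$, and $sk$ for the *child* obtained by appending $k$. For $\alpha\in\mathbb N^{\mathbb N}$, we write $\alpha|l$ for its first $l$ terms, and $\alpha\supset s$ if $\alpha$ extends $s$. A *tree* is a nonempty subset of $\mathrm{Seq}$ closed under initial segments. The norm $\|Q-Q'\|$ is the $L^1$-distance of the densities.

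Partition $\Omega$ into events $\Omega_*$ and $\Omega_s$, $s\in\mathrm{Seq}$, all of positive probability and determined by $W'_{1/2}$. We call them *regimes*. Put $P_*:=\mathbb P[\,\cdot\,|\Omega_*]$ and $P_s:=\mathbb P[\,\cdot\,|\Omega_s]$. Under each of these measures $W$ is a Brownian motion, so

$$E_{P_*}[g]\le x\quad\text{and}\quad E_{P_s}[g]\le x\qquad\text{for }g\in\mathcal C(x). \tag{4}$$

Let $\mathcal W:=\sigma(W_1-W_{1/2})$. Suppose that on each regime $g$ equals a nonnegative $\mathcal W$-measurable variable of mean at most $x$. Then $g\in\mathcal C(x)$: one waits until time $1/2$ and then replicates.

We now construct the benchmark. The map $z\mapsto U(z)-\log U'(z)$ is an increasing homeomorphism from $(0,\infty)$ onto $\mathbb R$. Let $\chi$ be its inverse and put $w:=1/U'(\chi)$. Both functions increase from $0$ to $\infty$, and

$$U(\chi(t))+\log w(t)=t. \tag{5}$$

Both summands are increasing, and hence both are $1$-Lipschitz. For $z\ge2$, concavity gives $zU'(z)\le2(U(z)-U(1))\le2e^{U(z)-U(1)}$. It follows that

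$$\chi(t)+w(t)\le C(1+e^t),\qquad|U(\chi(t))|\le C+|t|. \tag{6}$$

Choose a $\mathcal W$-measurable variable $\Gamma$ that takes every rational value with positive probability and satisfies

$$\mathbb E[e^{2|\Gamma|}]<\infty,\qquad\mathbb E\Big[(1+e^\Gamma)V^+\Big(\frac y{1+e^\Gamma}\Big)\Big]<\infty\quad\text{for all }y>0. \tag{7}$$

To do so, enumerate the rationals and give the $j$-th one so little mass that the two series converge when $y=1/j$ is used in the $j$-th term.

By (6), the map $\tau\mapsto\mathbb E[\chi(\tau+\Gamma)]$ is an increasing homeomorphism onto $(0,\infty)$. Let $x\mapsto\tau_x$ be its inverse. Define
$$P_0:=\frac12P_*+\frac12\,\frac{e^\Gamma}{\mathbb E[e^\Gamma]}\,P_\emptyset,\qquad g_x:=\begin{cases}\chi(\tau_x+\Gamma)&\text{on }\Omega_\emptyset,\\ x&\text{elsewhere,}\end{cases}$$
$$u_0(x):=-\log E_{P_0}[e^{-U(g_x)}],\qquad dQ_x:=e^{u_0(x)-U(g_x)}\,dP_0,\qquad y_x:=E_{Q_x}[U'(g_x)].$$
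Note that $g_x\in\mathcal C(x)$.

**Lemma 4.2**

*(a) The variable $U(g_x)$ is integrable under $Q_x$ and $P_\emptyset$, and $u_0(x)=E_{Q_x}[U(g_x)]+H(Q_x|P_0)$. The maps $x\mapsto Q_x$ and $x\mapsto y_x$ are continuous, with $y_{0+}=\infty$ and $y_{\infty-}=0$.*

*(b) The variable $h_x:=U'(g_x)\,dQ_x/d\mathbb P$ lies in $\mathcal D(y_x)$, and $\mathbb E[h_xg_x]=xy_x$. For $g\in\mathcal C(x')$,*

$$E_{Q_x}[U(g)]+H(Q_x|P_0)\le u_0(x)+y_x(x'-x). \tag{8}$$

*Equality requires $x'=x$ and $g=g_x$ $P_0$-a.s.*

*(c) We have $Q_x\ne P_0$. If $Q_x=Q_{x'}$, then $x'/x\in G_U$.*

**Proof:** By (5), $Q_x[\,\cdot\,|\Omega_\emptyset]$ has $P_\emptyset$-density $w(\tau_x+\Gamma)/\mathbb E[w(\tau_x+\Gamma)]$. Also $Q_x[\,\cdot\,|\Omega_*]=P_*$. Integrability and continuity follow from (6) and (7). The number $y_x$ is a convex combination of $U'(x)$ and $1/\mathbb E[w(\tau_x+\Gamma)]$, which gives its limits. This proves (a).

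The variable $h_x$ is constant on $\Omega_*$, constant on $\Omega_\emptyset$, and zero elsewhere. So the first assertions of (b) follow from (4). The others follow by integrating $U(g)\le U(g_x)+U'(g_x)(g-g_x)$ and using strict concavity.

Since $g_x$ is not constant on $\Omega_\emptyset$, we have $Q_x\ne P_0$. Suppose that $Q_x=Q_{x'}$. Then there is a $\kappa>0$ with $w(\tau_{x'}+t)=\kappa w(\tau_x+t)$ for all rational $t$, and hence for all $t$. Put $\psi(z):=\chi(\chi^{-1}(z)+\tau_{x'}-\tau_x)$. By (5),
$$U'(\psi(z))=U'(z)/\kappa,\qquad U(\psi(z))=U(z)+\tau_{x'}-\tau_x-\log\kappa.$$
The second identity shows that $\psi$ is differentiable, and the first then gives $\psi'=\kappa$. Since $\psi(0+)=0$, we get $\psi(z)=\kappa z$. Hence $\kappa\in G_U$ and $x'=\mathbb E[\psi(\chi(\tau_x+\Gamma))]=\kappa x$. □

Next we perturb the benchmark. A *test system* consists of the following data:

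- a set $\mathcal P\ni P_0$ of probability measures $Q$ with $H(Q|P_0)<\infty$;
- countably many *tests* $\mathcal T_i$, each a set of pairs $(Q,N)$ of probability measures with $Q\in\mathcal P$ and $N\le M_i$, where $M_i\ll\mathbb P$ is a measure of mass at most $3$;
- weights $\varepsilon_i>0$ with $\sum_i\varepsilon_i\le1/2$.

Let $\mathcal G$ consist of the pairs $(Q,H(Q|P_0))$ with $Q\in\mathcal P$, together with the pairs

$$\big(Q+\delta(N-P_*),\ H(Q|P_0)+\delta^2\big),\qquad(Q,N)\in\mathcal T_i,\quad0<\delta\le\varepsilon_i,\quad Q\ge\delta P_*. \tag{9}$$

Define
$$\rho(Y):=\sup_{(R,c)\in\mathcal G}\big(E_R[-Y]-c\big).$$
The perturbation in (9) is of order $\delta$, while its cost is $\delta^2$. For this reason the tests will constrain optimal payoffs without creating new dual solutions.

Clearly $\rho$ is a convex risk measure with $\rho(0)=0$, and $\gamma(R)\le c$ for $(R,c)\in\mathcal G$. Therefore

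$$\Phi(Y)\le\inf_{(R,c)\in\mathcal G}\big(E_R[Y]+c\big),\quad\text{with equality if $Y$ is bounded above.} \tag{10}$$

Indeed, in the latter case both sides equal $\inf_m\big(-\rho(Y\vee(-m))\big)$.

**Lemma 4.3** *Suppose that for each $s\ne\emptyset$ some test contains a pair $(P_0,(1-b_s)P_*+b_sP_s)$ with $0<b_s\le1$. Then $\rho$ satisfies Assumption 2.1.*

**Proof:** On a bounded subset of $L^\infty$, only pairs $(R,c)$ with bounded $c$ matter. These satisfy $R\le Q+\sum_i\varepsilon_iM_i$ with $H(Q|P_0)$ bounded, so their densities are uniformly integrable. This gives continuity from below.

Let $Y\le0$ be nonzero. If $E_{P_0}[Y]<0$, then $\rho(Y)>0$. Otherwise $Y$ vanishes on $\Omega_*\cup\Omega_\emptyset$, and $E_{P_s}[Y]<0$ for some $s\ne\emptyset$. Then $\rho(Y)\ge\delta b_sE_{P_s}[-Y]-\delta^2>0$ for small $\delta$.

For small $\delta_s>0$, the measures $P_0+\delta_sb_s(P_s-P_*)$, $s\neq\emptyset$, have penalty at most $1$. So does their mixture $Q$ with weights proportional to $\mathbb P[\Omega_s]$. Its density satisfies $0<Z\le C(1+e^\Gamma)$. The constant $y$ lies in $\mathcal D(y)$ and $z\mapsto zV^+(y/z)$ is increasing, so (7) gives $v_Q(y)<\infty$. □

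For $g\ge0$ with $g=g_x$ $P_0$-a.s., we measure the failure of the tests by
$$e_i^n(g):=\sup_{(Q,N)\in\mathcal T_i}\Big(U(x)-E_N[U(g)\wedge n]-\tfrac14\|Q-Q_x\|^2\Big)^+,\qquad e(g):=\inf_n\sup_i\varepsilon_ie_i^n(g).$$
The dependence on $x$ is suppressed, and $e(g):=0$ if there are no tests. The numbers $e_i^n(g)$ decrease in $n$, and the weights are summable. Hence

$$e(g)=0\quad\text{if }\sup_ie_i^n(g)<\infty\text{ for some }n\text{ and }\lim_ne_i^n(g)=0\text{ for each }i. \tag{11}$$

**Lemma 4.4** *If $g=g_x$ $P_0$-a.s. and $F\in L^\infty$, then*
$$\Phi(U(g)+F)\ge u_0(x)+E_{Q_x}[F]-2\|F\|_\infty^2-e(g).$$

**Proof:** We may assume $e(g)<\infty$. Take $n\ge U(x)$ so large that $e^n:=\sup_i\varepsilon_ie_i^n(g)$ is finite. Put
$$Y_n:=U(g)\wedge n,\qquad u_n:=-\log E_{P_0}[e^{-Y_n}],\qquad dQ^n:=e^{u_n-Y_n}dP_0.$$
By dominated convergence, $u_n\to u_0(x)$ and $\|Q^n-Q_x\|\to0$.

Let $Q\in\mathcal P$ and $d:=\|Q-Q_x\|$. Since $E_{P_0}[e^{Y_n^-}]<\infty$, the variable $Y_n$ is $Q$-integrable. Pinsker's inequality gives
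$$E_Q[Y_n]+H(Q|P_0)=u_n+H(Q|Q^n)\ge u_0(x)+\tfrac12d^2-\eta_n,$$
where $\eta_n\to0$ does not depend on $Q$.

For a pair $(R,c)$ as in (9), we have $E_{P_*}[Y_n]=U(x)$ and $\delta(E_N[Y_n]-U(x))\ge-\frac14d^2-e^n$. Consequently,
$$E_R[Y_n+F]+c\ge u_0(x)+E_{Q_x}[F]-\eta_n-e^n+\big(\tfrac14d^2-d\|F\|_\infty\big)+\big(\delta^2-2\delta\|F\|_\infty\big).$$
Each bracket is at least $-\|F\|_\infty^2$. The same bound holds for the unperturbed pairs, with $\delta=0$. Apply (10) to $Y_n+F\le U(g)+F$ and let $n\to\infty$. □

Call $x$ *approachable* if $Q_x\in\mathcal P$ and there are $g^j\in\mathcal C(x+1/j)$ with $g^j=g_x$ $P_0$-a.s. and $e(g^j)\to0$.

**Lemma 4.5** *Let $x$ be approachable.*

*(a) We have $u(x)=u_0(x)$ and $v(y_x)=u_0(x)-xy_x$. The only dual solution at level $y_x$ is $(Q_x,U'(g_x))$.*

*(b) If $g\in\mathcal C(x)$, $g=g_x$ $P_0$-a.s. and $e(g)=0$, then $g$ is optimal.*

*(c) If $g\in\mathcal C(x)$ is optimal, then $g=g_x$ $P_0$-a.s., and $E_N[U(g)]\ge U(x)$ whenever $(Q_x,N)$ belongs to a test.*

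**Proof:** By (8), $U\le u\le u_0(x)+y_x(\,\cdot-x)$. So the concave function $u$ is finite and continuous. Lemma 4.4 gives $u(x+1/j)\ge u_0(x)-e(g^j)$. Hence $u(x)=u_0(x)$, and (b) follows from Lemma 4.4.

The inequality $U(g)\le V(Y)+gY$ gives $v(y_x)\ge u(x)-xy_x$. By Lemma 4.2, the pair $(Q_x,U'(g_x))$ attains this bound. If $(Q,Y)$ is any dual solution at level $y_x$ and $F\in L^\infty$, then
$$\Phi(U(g^j)+F)\le E_Q[F]+v(y_x)+(x+1/j)y_x.$$
Letting $j\to\infty$ in Lemma 4.4, we obtain $E_Q[F]\ge E_{Q_x}[F]-2\|F\|_\infty^2$. Replace $F$ by $\pm tF$ and let $t\downarrow0$. This shows that $Q=Q_x$. Strict convexity of $V$ then determines $Y$, which proves (a).

For optimal $g$, equality holds in (8), so $g=g_x$ $P_0$-a.s. For small $\delta$ we have $Q_x\ge\delta P_*$, and (10) gives
$$u_0(x)\le u_0(x)+\delta\big(E_N[U(g)]-U(x)\big)+\delta^2.$$
Divide by $\delta$ and let $\delta\downarrow0$ to obtain (c). □

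We can now build the tree. Choose $z_j\ge1$ with $U(z_j/j)\ge2^j$, and disjoint events $B_j\in\mathcal W$ with $\mathbb P[B_j]=2^{-j}/z_j$. Put
$$L:=\sum_jz_j1_{B_j},\qquad R_s:=\sum_j2^{-j}\,\mathbb P[\,\cdot\,|B_j\cap\Omega_s],\qquad N_s:=\frac12P_s+\frac12\sum_k2^{-k}R_{sk}.$$
Then $\mathbb E[L]=1$. For $\xi>0$ we have $U(\xi z_j)\ge2^j$ once $j\ge1/\xi$. Therefore

$$E_{R_s}[U(g)\wedge n]\uparrow\infty\quad\text{if }g\ge\xi L\text{ on }\Omega_s\text{ for some }\xi>0. \tag{12}$$

For each $s\ne\emptyset$, let $\mathcal B_s$ be a norm-closed set of probability measures $Q\ll\mathbb P$ that contains $P_0$. Let $\mathcal P$ consist of all $Q$ with $H(Q|P_0)<\infty$, and take the tests

$$\mathcal T_s:=\mathcal P\times\{N_s\}\quad(s\in\mathrm{Seq}),\qquad\mathcal T'_s:=(\mathcal P\cap\mathcal B_s)\times\{P_s\}\quad(s\ne\emptyset). \tag{13}$$

The test $\mathcal T_s$ will force an investor who gambles in regime $s$ to gamble in a child of $s$ as well. The test $\mathcal T_s'$ will forbid gambling in regime $s$ when $Q_x\in\mathcal B_s$.

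Call $s$ *active* for $g\in\mathcal C(x)$ if $P_s[g\ne x]>0$. Call $\alpha\in\mathbb N^{\mathbb N}$ *free* at $x$ if $Q_x\notin\mathcal B_{\alpha|l}$ for all $l\ge1$.

**Lemma 4.6** *For the tests (13), with any weights, Assumption 2.1 holds and every $x>0$ is approachable. Moreover, $x\in\mathcal E(\rho)$ if and only if some $\alpha$ is free at $x$. If $g\in\mathcal C(x)$ is optimal, then some sequence of length one is active, and each such sequence extends to a free $\alpha$.*

**Proof:** Lemma 4.3 applies because $P_0\in\mathcal B_s$.

Let $g^j$ equal $g_x$ on $\Omega_*\cup\Omega_\emptyset$ and $x+L/j$ elsewhere. Then $g^j\in\mathcal C(x+1/j)$. For $n\ge U(x)$, we have $e_i^n(g^j)=0$ for all tests except possibly $\mathcal T_\emptyset$. By (12), the same holds for $\mathcal T_\emptyset$ when $n$ is large. So $x$ is approachable.

Suppose that $\alpha$ is free at $x$. For $s=\alpha|l$ with $l\ge1$, choose $\xi_s\in(0,\frac12]$ such that
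$$U(x)-U((1-\xi_s)x)\le\tfrac14\operatorname{dist}(Q_x,\mathcal B_s)^2.$$
Let $g:=(1-\xi_s)x+\xi_sxL$ on these regimes, and $g:=g_x$ elsewhere. Then $g\in\mathcal C(x)$. We check (11), taking $n\ge U(x)$.

- The tests $\mathcal T'_s$ have $e_i^n(g)=0$ by the choice of the $\xi_s$.
- If $s$ is not an initial segment of $\alpha$, then none of its children is. So $g=x$ $N_s$-a.s., and $\mathcal T_s$ has $e_i^n(g)=0$.
- If $s$ is an initial segment of $\alpha$, possibly empty, then so is one of its children. By (12), $\mathcal T_s$ has $e_i^n(g)=0$ for large $n$.

The numbers $e_i^n(g)$ are uniformly bounded, because $g\ge x/2$ off $\Omega_\emptyset$ and $U(g_x)\in L^1(P_\emptyset)$. Thus $e(g)=0$, and $g$ is optimal by Lemma 4.5(b).

Conversely, let $g\in\mathcal C(x)$ be optimal. By Lemma 4.5(c), $g=g_x$ on $\Omega_\emptyset$, so $\emptyset$ is active. If $s$ is active, then (4) and the strict concavity and monotonicity of $U$ give
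$$E_{P_s}[U(g)]<U(x).$$
Lemma 4.5(c) now has two consequences. First, $Q_x\notin\mathcal B_s$ if $s\ne\emptyset$. Second, $E_{N_s}[U(g)]\ge U(x)$, which is impossible unless some child of $s$ is active. Choosing active children successively proves the remaining assertions. □

**Proof of Theorems 2.3 and 2.4:** First let $\mathcal P$ consist of all measures of finite entropy relative to $P_0$, and use no tests. Then $\rho=\rho_0$. By Lemma 4.5, $g_x$ is optimal, the value function is $u_0$, and the dual solution at level $y_x$ is unique.

Applying (8) to $g_{x'}$ gives $u_0(x')<u_0(x)+y_x(x'-x)$ for $x'\ne x$. Since $y_x$ is continuous, $u_0$ is strictly concave and continuously differentiable with derivative $y_x$. By Lemma 4.2(a), the Inada conditions hold and the levels $y_x$ exhaust $(0,\infty)$. This proves Theorem 2.4(a).

Now let $A$ be analytic and $G_U$-invariant. If $A=\emptyset$, let every $\mathcal B_s$ consist of all probability measures $Q\ll\mathbb P$, so that no $\alpha$ is free. Otherwise take a continuous surjection $f:\mathbb N^{\mathbb N}\to A$ and put

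$$\mathcal B_s:=\{P_0\}\cup\big\{Q\ \big|\ \|Q-Q_{f(\beta)}\|\ge2^{-|s|}\text{ for all }\beta\supset s\big\}. \tag{14}$$

If $x=f(\alpha)$, then $\alpha$ is free at $x$, because $Q_x\ne P_0$. Conversely, suppose that $\alpha$ is free at $x$. There are $\beta^l\supset\alpha|l$ with $\|Q_x-Q_{f(\beta^l)}\|<2^{-l}$. Since $\beta^l\to\alpha$, we get $Q_x=Q_{f(\alpha)}$. By Lemma 4.2(c),

$$x/f(\alpha)\in G_U, \tag{15}$$

and so $x\in A$. Lemma 4.6 therefore gives $\mathcal E(\rho)=A$.

By Lemma 4.5(a), the value functions and the dual solutions are those of $\rho_0$. If all weights are at most $\varepsilon/2$, then (9) gives $0\le\rho(Y)-\rho_0(Y)\le\varepsilon\|Y\|_\infty$. This proves Theorem 2.4(b) and the implication (b)⇒(c) of Theorem 2.3. The implication (c)⇒(a) is immediate. □

**Proof of Corollary 2.5:** Fix the weights in (13), and write $\varepsilon'_s$ for the weight of $\mathcal T'_s$. Given a tree $\Theta$, let $\mathcal B_s=\{P_0\}$ if $s\in\Theta$, and let $\mathcal B_s$ consist of all $Q\ll\mathbb P$ otherwise. Denote the resulting risk measure by $\rho_\Theta$. By Lemma 4.6, $\mathcal E(\rho_\Theta)$ is $(0,\infty)$ if $\Theta$ has an infinite branch, and empty otherwise.

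A pair arising from $\mathcal T_s'$ contributes at most $\rho_0(Y)+2\varepsilon_s'\|Y\|_\infty$ to the supremum defining $\rho_\Theta(Y)$. Also $\rho_\Theta\ge\rho_0$ for every $\Theta$. Hence
$$|\rho_\Theta(Y)-\rho_{\Theta'}(Y)|\le2\|Y\|_\infty\sup\{\varepsilon'_s\mid s\in\Theta\,\triangle\,\Theta'\}.$$
So $\Theta\mapsto\rho_\Theta$ is continuous for the product topology of $\{0,1\}^{\mathrm{Seq}}$. The trees with an infinite branch form a complete analytic, and hence non-Borel, set [10, Theorem 27.1]. This set is the preimage of each of the two sets in the corollary. □

**Proof of Corollary 2.6:** Every uncountable Polish space contains two disjoint coanalytic sets that cannot be separated by a Borel set; see [10, Section 35]. Taking complements, we obtain analytic sets $A_1,A_2$ covering $(0,\infty)$ such that no Borel set $B$ satisfies $B\subset A_1$ and $B^c\subset A_2$.

Choose a continuous $f$ that maps $\{\alpha\mid\alpha_1\text{ odd}\}$ onto $A_1$ and $\{\alpha\mid\alpha_1\text{ even}\}$ onto $A_2$, and use (14). Then $\mathcal E(\rho)=(0,\infty)$.

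Suppose that $x\mapsto\widehat g_x$ is a Borel choice of optimal terminal wealth. The set $B$ of all $x$ for which some $(k)$ with odd $k$ is active for $\widehat g_x$ is Borel. Lemma 4.6 and (15) give $B\subset A_1$. For $x\notin B$, some $(k)$ with even $k$ is active, and so $x\in A_2$. This is a contradiction. □

For Theorem 2.7, the lotteries (12) are no longer available. We replace them by bets with bounded gains, and we use one test for each finite tree.

**Proof of Theorem 2.7:** If $G_U\ne\{1\}$, then $xU'(x)$ is multiplicatively periodic and hence bounded, so $AE(U)=0$. Thus $G_U=\{1\}$, and $x\mapsto Q_x$ is injective. By compactness,
$$\omega(l):=\inf\big\{\tfrac14\|Q_t-Q_x\|^2\ \big|\ t,x\in J,\ |t-x|\ge2^{-l}\big\}>0.$$

*Step 1: the bets.* Since $AE(U)=1$, we can choose new numbers $z_k\ge2^{k+1}$ with
$$U(z_k)\ge2^k,\qquad1-2^{-k}\le z_kU'(z_k)/U(z_k)\le2.$$
Put $q_k:=1/U(z_k)$. The tangent to $U$ at $z_k$ gives $q_kU^+(z)\le2^{-k}+2z/z_k$ for all $z\geq 0$.

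Take a partition $B_0,B_1,\dots\in\mathcal W$ with $\mathbb P[B_k]=1/z_k$ for $k\ge1$, so that $\mathbb P[B_0]\ge\frac12$. Write $1s$ for the sequence $s$ preceded by $1$, and put $P_{s,k}:=\mathbb P[\,\cdot\,|B_k\cap\Omega_{1s}]$. By (4),

$$\sum_{k\ge1}q_kE_{P_{s,k}}[U^+(g)]\le1+2x\qquad\text{for }g\in\mathcal C(x),\ x>0. \tag{16}$$

Fix $\xi\in(0,1]$ with $4\xi\le\min J$. For $x\in J$, *placing the bet* $(s,k)$ means replacing $g_x$ on $\Omega_{1s}$ by
$$x+\xi z_k1_{B_k}-\xi1_{B_0}/\mathbb P[B_0].$$
This payoff has mean $x$ and is at least $x/2$. Moreover,
$$m:=\inf_{k\ge1,\ x\in J}q_k\big(U(x+\xi z_k)-U(x)\big)>0.$$
Indeed, each term is positive and continuous in $x$. By concavity it is at least $\xi(1-q_kU(x))$, which tends to $\xi$ uniformly on $J$.

*Step 2: the tests.* Let $O_s:=J$ for $|s|=1$. For $|s|\ge2$, let
$$O_s:=\{t\in J\mid|t-f(\beta)|<2^{-|s|}\text{ for some }\beta\supset s\},$$
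where $f:\mathbb N^{\mathbb N}\to A$ is a continuous surjection. If $A=\emptyset$, let $O_s:=\emptyset$ for $|s|\ge2$ instead. By continuity of $f$, any point lying in $O_{\alpha|l}$ for all $l\ge1$ belongs to $A$.

By Jensen's inequality, $\Delta_x:=U(x)-E_{P_\emptyset}[U(g_x)]$ is positive. Put
$$D:=\sup_{x\in J}\big(U(x)-E_{P_\emptyset}[U(g_x)\wedge0]\big)\in(0,\infty),\qquad b:=1\wedge\frac mD.$$
For a finite tree $K$ with $\#K$ elements and for $t\in J$, define
$$\partial(K,t):=\{(s,k)\mid s\in K,\ sk\notin K,\ t\in O_{sk}\},\qquad\theta_K:=\frac1{1+\#K}\wedge\frac{\omega(\#K)}D,$$
$$N_{K,t}:=P_*+\theta_K\Big(b(P_\emptyset-P_*)+\sum_{(s,k)\in\partial(K,t)}q_k(P_{s,k}-P_*)\Big).$$
Since $\sum_kq_k\le1$, this is a probability measure. It is dominated by the measure
$$M_K:=P_*+P_\emptyset+\theta_K\sum_{s\in K}\sum_kq_kP_{s,k},$$
which has mass at most $3$.

Let $\mathcal P:=\{P_0\}\cup\{Q_t\mid t\in J\}$. With any weights, use the tests
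$$\mathcal T_K:=\{(Q_t,N_{K,t})\mid t\in J\},\qquad\mathcal T_s':=\{(P_0,(1-b')P_*+b'P_s)\}\quad(s\ne\emptyset).$$
Here $b'\in(0,1]$ is so small that $b'(U(x)-U(x/2))\le\frac14\|P_0-Q_x\|^2$ for all $x\in J$. Lemma 4.3 gives $\rho\in\mathcal R$.

*Step 3: finiteness.* Every measure occurring in $\mathcal G$ is dominated by $M:=C(1+e^\Gamma)\,\mathbb P+\sum_i\varepsilon_iM_i$, where we take $M_i=P_*+P_s$ for the test $\mathcal T'_s$. So is every prior $Q$, because $\gamma(Q)\ge r(Q[B]-M[B])$ for all events $B$ and all $r>0$. We have
$$(1+e^\Gamma)U^+(g)\le(1+e^\Gamma)V^+\Big(\frac1{1+e^\Gamma}\Big)+g.$$
Together with (4), (7) and (16), this shows that $\int U^+(g)\,dM$ is bounded on each $\mathcal C(x)$. Hence $\sup_{Q\in\mathcal Q}u_Q(x)<\infty$.

*Step 4: existence on $A$.* Let $x\in J$, and let $g$ arise from $g_x$ by placing at most one bet in each regime. Then $g\in\mathcal C(x)$. For $n\ge U(x)\vee0$, the tests $\mathcal T'_s$ have $e_i^n(g)=0$, and

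$$E_{N_{K,t}}[U(g)\wedge n]-U(x)\ge-\theta_KbD\ge-D. \tag{17}$$

If one of the bets placed belongs to $\partial(K,t)$, it adds at least $\theta_Km\geq\theta_KbD$. The left side of (17) is then nonnegative for all $n$ above a threshold that does not depend on $t$.

First place only the bet $(\emptyset,j)$. It belongs to $\partial(K,t)$ whenever $(j)\notin K$. The resulting payoff $g^j$ therefore satisfies $e(g^j)\le D\sup\{\varepsilon_K\mid(j)\in K\}$. Since each $K$ is finite, this tends to zero. So every $x\in J$ is approachable.

Now let $x=f(\alpha)$, and place the bets $(\alpha|l,\alpha_{l+1})$ for all $l\ge0$. Given $K$, let $l$ be maximal with $\alpha|l\in K$, so that $l+1\le\#K$. If $t\in O_{\alpha|(l+1)}$, then $\partial(K,t)$ contains one of our bets. Otherwise $|t-x|\ge2^{-\#K}$, and so $\theta_KbD\le\frac14\|Q_t-Q_x\|^2$. Hence $e_K^n(g)=0$ for large $n$. By (11), (17) and Lemma 4.5(b), $g$ is optimal.

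*Step 5: nonexistence on $J\setminus A$.* Let $x\in J$ and let $g\in\mathcal C(x)$ be optimal. By (16), the numbers
$$c_{s,k}:=q_k\big(E_{P_{s,k}}[U^+(g)]+|U(x)|\big)$$
are summable in $k$ for each $s$. Lemma 4.5(c), applied to $(Q_x,N_{K,x})$, gives

$$\sum_{(s,k)\in\partial(K,x)}c_{s,k}\ge b\Delta_x\qquad\text{for every finite tree }K. \tag{18}$$

Choose integers $k_s$ such that $\sum_s\sum_{k>k_s}c_{s,k}<b\Delta_x$. Let $K$ be the smallest tree that contains $sk$ whenever $s\in K$, $k\le k_s$ and $x\in O_{sk}$.

If $K$ were finite, every $(s,k)\in\partial(K,x)$ would satisfy $k>k_s$, contradicting (18). So $K$ is infinite and finitely branching. By König's lemma it has an infinite branch $\alpha$. Then $x\in O_{\alpha|l}$ for all $l\ge1$, and hence $x\in A$. □
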